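# A Short Proof of the NIC Landscape Theorem by Varying a Single Column

Claude

*Autonomous unpublished manuscript*

***Abstract*— The novel information criterion (NIC) of Miao and Hua is maximized exactly by the orthonormal bases of the principal subspace of a covariance matrix, and its remaining stationary points are saddles. We give a short proof of this theorem under its original hypotheses. After the network outputs are decorrelated, the effect of moving one weight vector is described by an exact scalar formula. Its linear term identifies all stationary points, and two substitutions exhibit the saddles. A maximum exists because the exponentiated criterion is a polynomial times a Gaussian. The proof needs no matrix differential calculus, Hessian matrix, or eigenvalue inequality. We also show that the domain of attraction originally claimed for the NIC flow is incorrect, although convergence from almost every initial point does hold.**

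## I. Introduction

PRINCIPAL subspace analysis can be posed as the unconstrained optimization of the weights of a linear neural network. Such a formulation is useful for learning when it has no spurious local optimum. Baldi and Hornik [2] established this property for the reconstruction error. Miao and Hua [1] established it for a logarithmic criterion, the NIC. Their description of its landscape [1, Ths. 3.1 and 3.2] is the main theorem of that paper.

The proof in [1] derives the gradient and the full Hessian by matrix differentials. It then diagonalizes the Hessian with Kronecker products and the spectrum of a commutation matrix. The closest later work that we know treats the related quotient $\det(W^TRW)/\det(W^TW)$. Hauser, Eftekhari, and Matzinger [3] compute its gradient, classify the stationary points through several results on multiplicities, and detect saddles by rotating one column. Eftekhari and Hauser [4] use derivatives of spectral functions, a classification lemma, and a Hessian calculation. Both papers note that the maximizers of the quotient can also be found by eigenvalue interlacing or the Cauchy–Binet formula.

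In this paper, we diagonalize the output covariance *before* differentiating. The stationarity condition then says directly that each column is an eigenvector, so multiplicities need no attention. The formula that gives this condition also gives the curvatures. The idea of leaving a saddle by moving a column toward an omitted eigenvector is due to earlier work [2], [3], and locating a maximum by excluding all other stationary points is classical. Our contribution is the reduction of the whole calculation to one scalar identity.

Section II fixes the setting. Section III contains the complete proof, followed by comparisons. Section IV, which the proof does not use, examines the separate convergence claim in [1]. Section V concludes the paper.

## II. Preliminaries

### A. Notations

| Symbol | Meaning |
|---|---|
| $w_1,\dots,w_r$ | Columns of $W\in\Re^{n\times r}$, where $1\le r<n$. |
| $e_i$ | The $i$th coordinate vector of $\Re^r$. |
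| $Q$ | An $r\times r$ orthogonal matrix. |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean and Frobenius norms. |
| $A>0$ | $A$ is positive definite. |

As in [1], a *saddle point* is a stationary point with an indefinite Hessian. Equivalently, the second derivative is positive along one line through the point and negative along another.

### B. NIC Formulation

Let $R$ be a symmetric $n\times n$ matrix with eigenvalues

$$\lambda_1\ge\cdots\ge\lambda_r>\lambda_{r+1}\ge\cdots\ge\lambda_n\ge0 .$$

It may be singular and may have repeated eigenvalues. Let the columns of $U_1\in\Re^{n\times r}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. They span the *principal subspace*. On the open set $D=\{W\mid W^TRW>0\}$, the NIC is the smooth function

$$J(W)=\tfrac12\log\det(W^TRW)-\tfrac12\|W\|_F^2 . \tag{1}$$

This is the form given in [1, eq. (20)].

Call $W\in D$ *decorrelated* if

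$$W^TRW=\operatorname{diag}(s_1,\dots,s_r), \tag{2}$$

where necessarily $s_i>0$. By the spectral theorem, for each $W\in D$ some $WQ$ is decorrelated. The invertible linear map $W\mapsto WQ$ preserves $D$ and $J$, and hence stationary points, saddles, and maximizers. It therefore suffices to examine decorrelated matrices.

## III. Landscape of the NIC

### A. Stationary Points and the Global Maximum

*Lemma 3.1:* Let $W$ be decorrelated, let $h\in\Re^n$, and let $W_t=W+t\,he_i^T$. For small $|t|$,

$$J(W_t)-J(W)=\frac12\log\left(1+\frac{2t\,h^TRw_i+ct^2}{s_i}\right)-t\,h^Tw_i-\frac{t^2}{2}\|h\|^2 \tag{3}$$

where $c=h^TRh-\sum_{j\ne i}(h^TRw_j)^2/s_j$.

*Proof:* The matrix $W_t^TRW_t$ differs from (2) only in row and column $i$. Its $(i,i)$ entry is $s_i+2t\,h^TRw_i+t^2h^TRh$, and its $(i,j)$ and $(j,i)$ entries are $t\,h^TRw_j$ for $j\neq i$. Clearing the off-diagonal entries of row $i$ with the other rows gives

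$$\det(W_t^TRW_t)=(s_i+2t\,h^TRw_i+ct^2)\prod_{j\ne i}s_j .$$

Substitute this into (1). □

The linear term of (3) determines the stationary points.

*Theorem 3.1:* A matrix $W\in D$ is stationary for $J$ if and only if $W=VQ$, where the columns of $V$ are $r$ orthonormal eigenvectors of $R$ and $Q$ is orthogonal.

*Proof:* The slope of (3) at $t=0$ is $h^T(Rw_i/s_i-w_i)$, and the directions $he_i^T$ span $\Re^{n\times r}$. Thus, a decorrelated $W$ is stationary if and only if

$$Rw_i=s_iw_i,\qquad i=1,\dots,r. \tag{4}$$

In that case, $w_j^Tw_i=w_j^TRw_i/s_i$, so the columns are orthonormal by (2). Conversely, any $V\in D$ made of orthonormal eigenvectors satisfies (2) and (4). □

Two choices of $h$ now settle the nature of these points.

*Theorem 3.2:* The maximum of $J$ on $D$ is

$$\tfrac12\Big(\sum_{i=1}^r\log\lambda_i-r\Big), \tag{5}$$

and it is attained exactly at the matrices $U_1Q$ with $Q$ orthogonal. Every other stationary point is a saddle point.

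*Proof:* Let $W$ be a decorrelated stationary point that is not of the form $U_1Q$. Extend its columns to an orthonormal eigenbasis of $R$. Exactly $r$ members of this basis have eigenvalues at least $\lambda_r$. These span the principal subspace, so they are not all columns of $W$. Hence, some added vector $u$ has an eigenvalue $\mu\ge\lambda_r$, and some column $w_i$ has $s_i<\lambda_r$. For this $i$, the right side of (3) becomes

$$\begin{aligned}
h=u:&\quad \tfrac12\log(1+\mu t^2/s_i)-\tfrac12t^2=\tfrac12(\mu/s_i-1)\,t^2+O(t^4),\\
h=w_i:&\quad \log(1+t)-t-\tfrac12t^2=-t^2+O(t^3).
\end{aligned} \tag{6}$$

Since $\mu>s_i$, the point $W$ is a saddle.

Next, consider on all of $\Re^{n\times r}$ the function

$$F(W)=\det(W^TRW)\,e^{-\|W\|_F^2}. \tag{7}$$

It equals $e^{2J}$ on $D$, which contains $U_1$, and it vanishes outside $D$. Being a polynomial times a Gaussian, it is continuous and tends to zero at infinity. It therefore attains its maximum at a point of the open set $D$. Every such point is stationary for $J$ and is not a saddle, so it has the form $U_1Q$. All matrices of this form give $J$ the same value (5). □

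The maximizers are written in [1] as $U_1P_rQ$, with $P_r$ a permutation matrix. This is the same set, since $P_rQ$ is orthogonal. The main theorem is thus proved in full.

### B. Remarks and Comparisons

1) The proof uses the spectral theorem, row reduction, scalar Taylor expansions, and the extreme value theorem. It replaces Appendix A and (7)–(17) of [1]. Equation (4) does the work of the classification in [3, Lemmas 3.1 and 3.2, Cor. 3.3] and [4, Lemma 1].

2) For $r\ge2$, the Hessian at a maximizer is singular, so the second-derivative test alone is inconclusive there. The argument through (7) requires no such test. It also handles the whole boundary of $D$, including nonzero $W$ for which $W^TRW$ is singular.

3) The eigenvalue gap only makes the optimal subspace unique. Suppose merely that $\lambda_r>0$. Then (6) still gives a saddle whenever an omitted eigenvalue exceeds a retained one. The other stationary points retain $\lambda_1,\dots,\lambda_r$, and by (7) they are exactly the maximizers.

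4) The Hessian spectrum, a by-product of the proof in [1], is not needed here but is easily recovered. Let $W$ be stationary and decorrelated, and put $S=\operatorname{diag}(s_i)$. Let $W_\perp$ contain the added eigenvectors, with eigenvalues $M=\operatorname{diag}(\mu_j)$. For $\Delta=WX+W_\perp Y$,

   $$(W+t\Delta)^TR(W+t\Delta)=(I+tX)^TS(I+tX)+t^2Y^TMY .$$

   Using $\log\det(I+tX)=t\operatorname{tr}X-\tfrac12t^2\operatorname{tr}(X^2)+O(t^3)$, we obtain

   $$\frac{d^2}{dt^2}J(W+t\Delta)\Big|_{t=0}=-\tfrac12\|X+X^T\|_F^2+\sum_{i,j}\Big(\frac{\mu_j}{s_i}-1\Big)Y_{ji}^2 .$$

   The eigenvalues are therefore $-2$ for symmetric $X$, zero for skew-symmetric $X$, and the numbers $\mu_j/s_i-1$.

## IV. Global Convergence Analysis

The gradient flow of $J$ is

$$\frac{dW}{dt}=RW(W^TRW)^{-1}-W. \tag{8}$$

For decorrelated $W$, the right side is read from the slope of (3), and the general case follows under $W\mapsto WQ$. The function $F$ is nondecreasing along (8), and $\{F\ge a\}$ is a compact subset of $D$ for every $a>0$. Each solution therefore exists for all $t\ge0$ and stays in a compact subset of $D$.

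We use two published facts about the gradient ascent flow of a real analytic function on an open subset of Euclidean space.

- A trajectory that stays in a compact subset of the domain converges to a stationary point [5].
- If all trajectories exist for $t\ge0$, the initial points that lead to a stationary point with a positive Hessian eigenvalue form a set of measure zero [6].

*Corollary 4.1:* Every solution of (8) converges. For almost every $W(0)\in D$, its limit has the form $U_1Q$.

*Proof:* The first fact gives a stationary limit. By Theorem 3.2, a limit not of the form $U_1Q$ is a saddle, and the second fact applies. □

More is asserted in [1, Th. 5.1 and Cor. 5.1]. There, the set

$$\Omega=\{W\mid \delta(W)\ne0\},\qquad \delta(W)=\det(U_1^TW),$$

is claimed to be forward invariant, with *every* trajectory from it converging to some $U_1Q$. Neither assertion holds in general. Convergence was studied further in [7] and [8]. We know those two papers only through their abstracts and make no priority claim for the following correction.

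*Proposition 4.1:* Let $R=\operatorname{diag}(3,2,1)$ and $r=2$. Then $\Omega$ is not forward invariant, and some trajectory starting in $\Omega$ converges to a saddle.

*Proof:* Take $U_1$ to be the first two columns of the identity, so that $\delta(W)=W_{11}W_{22}-W_{12}W_{21}$. Consider the solution $W^*(t)$ with

$$W^*(0)=\begin{bmatrix}1&0\\1&0\\1&1\end{bmatrix},\qquad
W^*(0)^TRW^*(0)=\begin{bmatrix}6&1\\1&1\end{bmatrix},\qquad
\frac{dW^*}{dt}(0)=-\frac15\begin{bmatrix}2&3\\3&2\\5&0\end{bmatrix}.$$

At $t=0$, we have $\delta=0$ and $d\delta/dt=1/5$. Thus, for small $\varepsilon>0$,

$$\delta(W^*(-\varepsilon))<0<\delta(W^*(\varepsilon)). \tag{9}$$

The trajectory from $W^*(-\varepsilon)\in\Omega$ leaves $\Omega$ after time $\varepsilon$, which proves the first claim.

Suppose that every trajectory from $\Omega$ converges to some $U_1Q$, and let $\sigma(W(0))=\det Q=\pm1$ be the limit of $\delta$. Let $a$ be the maximum of $F$ on the closed set $\{\delta=0\}$. Theorem 3.2 gives $a<\max F$, so each such trajectory has $F(W(T))>a$ at some time $T$. From then on, $\delta$ cannot vanish, and hence $\sigma(W(0))=\operatorname{sign}\delta(W(T))$. The inequality and the sign at time $T$ persist under small changes of $W(0)$. Therefore, $\sigma$ is locally constant on $\Omega$.

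The real $2\times2$ matrices with a given nonzero sign of determinant form a connected set, so $\{\delta>0\}$ and $\{\delta<0\}$ are connected. They contain the equilibria $U_1$ and $U_1\operatorname{diag}(1,-1)$, respectively. It follows that $\sigma=\operatorname{sign}\delta$ throughout $\Omega$. This contradicts (9), because two points on one trajectory have the same limit. Some trajectory from $\Omega$ must therefore converge to another stationary point, which is a saddle. □

## V. Conclusions

The landscape theorem of Miao and Hua follows from one formula for the change of a single column of a decorrelated weight matrix, together with the existence of a maximum. The argument covers singular covariance matrices and repeated eigenvalues without separate cases. Combined with standard results on gradient flows, it gives convergence to the principal subspace from almost every initial point. Proposition 4.1 shows that the exceptional initial points cannot in general be excluded just by requiring $U_1^TW(0)$ to be nonsingular.
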